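\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,theorem,latexsym}
\theoremheaderfont{\bf}
\theorembodyfont{\sl}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
{\theorembodyfont{\rm}\newtheorem{defi}[theo]{Definition}}
{\theorembodyfont{\rm}\newtheorem{exa}[theo]{Example}}
{\theorembodyfont{\rm}\newtheorem{rem}[theo]{Remark}}
\numberwithin{equation}{section}
\newenvironment{proof}{{\sc Proof:}}{\mbox{}\hfill$\Box$\medskip}
\newcommand{\QED}{\mbox{}\hfill$\Box$\medskip}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
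\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\Bf}{{\mathfrak B}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{{\sf Tr}}
\newcommand{\Lin}{{\sf Lin}}
\newcommand{\All}{{\sf All}}

\begin{document}
\title{Executing Tail-Biting Trellises:\\ The Cost of Computing a Linear Map on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nodes of a ring hold independent uniform parts of a vector over a finite field, and must compute prescribed parts of its image under a linear map.
We study the number of symbols that have to cross each edge, counting both directions together and amortizing over many instances.
Our results are stated in terms of a family of rank functions on codeword spans, one for each scalar twist of the ring.
For every linear map we determine the loads achievable by linear protocols.
They are governed by all twists at once, whereas linear tail-biting trellises are governed by the trivial twist.
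The generic twist yields a lower bound for arbitrary interactive protocols with vanishing error.
It follows that, for a code encoded from an information set that is an arc of the ring, the optimal loads over all protocols are given exactly by convex combinations of the state profiles of its linear tail-biting trellises.
For a fixed ring and fixed dimensions, the same holds up to an arbitrarily small error for almost all linear maps over a sufficiently large field.
Nonlinear protocols gain at most a factor of two over linear ones, and this factor is approached on long rings over large prime fields.
\end{abstract}

\section{Introduction}\label{S-Intro}
A linear block code can often be described with far fewer states on a cycle than on a path~\cite{CFV99}.
The resulting tail-biting trellises have a rich algebraic theory.
Koetter and Vardy~\cite{KoVa02,KoVa03} showed that reduced linear trellises are products of elementary ones, and that the minimal ones come from codewords of short span.
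Gluesing-Luerssen and Forney~\cite{GLF} asked when a trellis can be made smaller by changing only a fragment of it.
They traced reducibility to unobservable paths in the complementary fragment of the trellis or its dual.
Further structural results are in~\cite{CoBo15,Du15,Fo15}.

This theory leaves two issues aside.
First, it compares a linear trellis only with other linear trellises; see~\cite[Rem.~3]{CoBo15}.
Second, a trellis describes a code but need not compute it.
Neither issue arises on a path, where the minimal trellis is linear and its states can be computed from an information set at no extra cost.
On a cycle, nonlinear trellises can be smaller than linear ones, and the states are the solution of a circular system of equations.
For the latter reason, tail-biting encoders with feedback customarily pass over the data twice~\cite{WBR01}.
It is thus not clear which resource is measured by the size of a minimal linear tail-biting trellis.

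In this paper we address both issues by asking what it costs to encode on a ring.
Each node holds some information symbols and has to produce some check symbols.
Neighbors may exchange arbitrary messages for any number of rounds, and we count the traffic on each edge.
Since the information set is arbitrary, this is the problem of computing an arbitrary linear map on an undirected ring network.

Function computation in networks has been studied mostly for a single receiver or a single common function~\cite{AFKZ11,ApFr14,KoKu12}.
For rings there are results on the delivery of messages~\cite{YSKCF10} and bounds for computing one sum at all nodes~\cite{ZhSu26}.
Harvey et al.~\cite{HKNW07} showed by example that a circular solution of a network coding problem may or may not be convertible into a causal one.
Nonlinear schemes are known to beat linear ones in certain networks~\cite{DFZ05}, and on rings for equality testing~\cite{AES17}.
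To our knowledge, the optimal loads for general linear maps on a ring have not been determined before, even for linear protocols.

Our main tool is a twist of the ring, by which everything that crosses one fixed edge is multiplied by a nonzero scalar~$\lambda$.
Each twist defines a polytope~$P_\lambda$ of distributions of codeword spans.
The Koetter--Vardy theory corresponds to~$P_1$.
We show that linear protocols correspond exactly to the intersection of all the~$P_\lambda$ (Theorem~\ref{T-Lin}).
The proof applies the trimming operation of~\cite{GLF} to the paths that are unobservable from the inputs, and turns each trimming step into a transmission.

We then show that every protocol, linear or not, is bounded by the polytope of the generic twist (Theorem~\ref{T-Conv}).
Here we glue random fragments of a run into a long run on the unrolled ring.
The upper and lower bounds meet whenever~$P_\lambda$ is independent of~$\lambda$.
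This is so for every code whose information symbols occupy an arc and whose check symbols occupy the complementary arc.
For such encoders, linear tail-biting trellises give the exact cost of communication (Theorem~\ref{T-Sys}).

Next we show that, over large fields, nonlinear protocols can solve most circular systems with negligible overhead.
As a result, for fixed dimensions and an arbitrary placement of inputs and outputs, trellises give the cost of almost every linear map up to an error that vanishes as the field grows (Theorem~\ref{T-Large}).
Finally, we show that the supremum of the advantage of nonlinear over linear protocols is exactly two (Theorem~\ref{T-Two}).
We do not determine the optimal nonlinear loads for every map over every field.

\section{Codes, Trellises, and Protocols}\label{S-Basics}
Throughout, $\F$ is a field with~$q$ elements and algebraic closure~$\Fb$.
Logarithms and entropies are to base~$q$, real vectors are compared componentwise, and~$\one$ is the all-one vector.
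The ring has $m\geq3$ nodes, indexed by~$\Z_m=\{0,\ldots,m-1\}$, and edge~$i$ joins nodes $i-1$ and~$i$.

Node~$i$ has an \emph{input space}~$\cX_i$ and an \emph{output space}~$\cY_i$.
These are finite-dimensional vector spaces over~$\F$, possibly zero.
We fix a linear map~$f$ from $\prod_i\cX_i=\F^k$ to $\prod_i\cY_i=\F^l$, where $k,l\geq1$.
Its graph
\[
   \cC=\{(x,f(x))\mid x\in\F^k\}\subseteq\prod_i\cA_i,\qquad \cA_i=\cX_i\times\cY_i,
\]
is a linear code.
Conversely, a linear code together with an information set defines such a map.
We write~$f^N$ for the direct sum of~$N$ copies of~$f$, all on the same ring.

We use the trellis terminology of~\cite{GLF}.
A \emph{trellis}~$\cR$ consists of finite-dimensional state spaces~$\cS_i$ and linear constraint codes $\cC_i\subseteq\cS_i\times\cA_i\times\cS_{i+1}$, $i\in\Z_m$, whose elements are called \emph{branches}.
A \emph{valid path} is a sequence $(s_0,a_0,s_1,\ldots,a_{m-1},s_m)$ with $(s_i,a_i,s_{i+1})\in\cC_i$ for all~$i$.
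It is a \emph{valid trajectory} if $s_m=s_0$, and the valid trajectories form the \emph{behavior}~$\Bf$.
We call~$\cR$ a \emph{trellis for}~$\cC$ if their symbol sequences are exactly the codewords of~$\cC$.
The \emph{profile} of~$\cR$ is $(\dim\cS_i)_{i\in\Z_m}$.
A trellis is \emph{reduced} if all its states and branches lie on valid trajectories.
Deleting the other states and branches from a trellis leaves a reduced trellis with the same behavior.

A \emph{span} is an integer interval $J=[a,b]$ with $0\leq a<m$ and $a\leq b<a+m$.
Its nodes are $a,\ldots,b$ and its edges are $a+1,\ldots,b$, both taken modulo~$m$.
Let $\sigma^J\in\{0,1\}^m$ be the indicator vector of its edges, and let~$\cC_J$ be the space of codewords that vanish outside its nodes.
A \emph{generator} is a pair $(c,J)$ with $c\in\cC_J$.
Its \emph{elementary trellis} has state space~$\F$ on the edges of~$J$ and zero elsewhere, and its $i$th constraint code is spanned by $(\sigma^J_i,c_i,\sigma^J_{i+1})$.
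A \emph{degenerate} elementary trellis is defined in the same way with~$\one$ in place of~$\sigma^J$.
The \emph{product} of trellises is formed by taking direct sums of the state spaces and adding the symbols on the branches.
We need the factorization theorem of Koetter and Vardy; see also~\cite[Sec.~4]{GLF} and~\cite{Fo15}.

\begin{theo}[\cite{KoVa02}]\label{T-KV}
A reduced trellis with behavior~$\Bf$ is isomorphic to a product of $\dim\Bf$ elementary trellises, some of which may be degenerate.
\end{theo}

\begin{defi}\label{D-Prot}
A \emph{protocol} for~$f$ is a finite sequence of transmissions, each with a prescribed edge, direction, and finite alphabet.
The value transmitted is a function of the sender's input and of the values that the sender has received earlier.
At the end, node~$i$ estimates its part~$y_i$ of $y=f(x)$ from its input and the values it has received.
The \emph{error} is the probability that some estimate is wrong when~$x$ is uniform.
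The \emph{load}~$\ell_i$ is the sum of the logarithms of the alphabet sizes of all transmissions on edge~$i$.
The protocol is \emph{linear} if all alphabets are vector spaces over~$\F$ and all functions are linear.
\end{defi}

Randomization would not help, since the random choices can be fixed without increasing the error.
We will compare the following three closed subsets of~$\R_{\geq0}^m$.

\begin{defi}\label{D-Regions}
The region $\All(f)$ consists of the vectors~$v$ such that, for every $\eps>0$, there are $N\geq1/\eps$ and a protocol for~$f^N$ with error at most~$\eps$ and loads at most $N(v+\eps\one)$.
The region $\Lin(f)$ is defined likewise with error-free linear protocols.
The region $\Tr(f)$ consists of the vectors that dominate a convex combination of profiles of trellises for~$\cC$.
\end{defi}

\section{Twisted Ranks and a Motivating Example}\label{S-Twist}
Let~$z$ be an indeterminate.
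The \emph{twisted input} of a generator $(c,J)$, with $c=(x,y)$ and $J=[a,b]$, is
\[
   x^J(z)=(zx_0,\ldots,zx_{a-1},x_a,\ldots,x_{m-1})\in\F[z]^k.
\]
Thus the part of the span that has wrapped around is marked by~$z$.
A similar unwrapping of characteristic generators is used in~\cite{Du15}.

\begin{defi}\label{D-Rank}
A \emph{twist} is an element $\lambda\in\Fb^*$ or the indeterminate $\lambda=z$.
Let $V_J(\lambda)\subseteq\F(\lambda)^k$ be the space spanned by the vectors $x^J(\lambda)$ with $(x,y)\in\cC_J$.
For a set~$\cJ$ of spans put
\[
   \rho_\lambda(\cJ)=\dim\sum_{J\in\cJ}V_J(\lambda).
\]
We call $\lambda\in\Fb^*$ \emph{exceptional} if $\rho_\lambda\neq\rho_z$.
\end{defi}

Each~$\rho_\lambda$ is monotone and submodular, and $\rho_\lambda(\cJ)=k$ whenever $[0,m-1]\in\cJ$.
We have $\rho_\lambda\leq\rho_z$, and only finitely many twists are exceptional.
The ranks add under direct sums of maps.
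They do not depend on which node is called~$0$, because moving the origin multiplies each block of coordinates and each twisted input by a power of~$z$.

Let~$P_\lambda$ be the polytope of all nonnegative real vectors $\nu=(\nu_J)$, indexed by the spans, such that
\begin{equation}\label{e-P}
   \sum_J\nu_J=k\quad\text{and}\quad\sum_{J\in\cJ}\nu_J\leq\rho_\lambda(\cJ)\ \text{ for all }\cJ.
\end{equation}
Write $\sigma(\nu)=\sum_J\nu_J\sigma^J$.
For a nonempty set~$\Lambda$ of twists define
\[
   \cK(\Lambda)=\Big\{v\in\R^m\;\Big|\; v\geq\sigma(\nu)\text{ for some }\nu\in\bigcap_{\lambda\in\Lambda}P_\lambda\Big\}.
\]
There are only finitely many distinct polytopes~$P_\lambda$, so $\cK(\Lambda)$ is a rational polyhedron.

Given positive edge weights $w\in\R^m$ with sum~$L$, we call $w\cdot\sigma^J$ the \emph{length} of~$J$, and we let~$\cJ_\theta$ be the set of spans of length less than~$\theta$.
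For a list of generators, $G(z)$ will denote the matrix whose rows are their twisted inputs.

\begin{lemma}\label{L-Poly}
(a) The vertices of~$P_\lambda$ are integral, and for positive weights~$w$,
\[
   \min_{\nu\in P_\lambda}w\cdot\sigma(\nu)=\int_0^L\big(k-\rho_\lambda(\cJ_\theta)\big)\,d\theta .
\]
(b) Let $\lambda\in\Fb^*$, let $\nu\in P_\lambda$ be integral, and let $J_1,\ldots,J_k$ list each span~$J$ exactly~$\nu_J$ times.
Then $\det G(\lambda)$ is a nonzero multilinear function of $(c^1,\ldots,c^k)\in\prod_j\cC_{J_j}$.
\end{lemma}
\begin{proof}
(a) The polytope~$P_\lambda$ is the base polytope of an integral polymatroid, so its vertices are the greedy vectors~\cite{Ed70}.
For $\nu\in P_\lambda$ we have $w\cdot\sigma(\nu)=\int_0^L(k-\sum_{J\in\cJ_\theta}\nu_J)\,d\theta$.
The greedy vector for an ordering by length attains equality in~\eqref{e-P} on all the sets~$\cJ_\theta$.

(b) Rado's theorem~\cite{Ra42} states that a finite list of subspaces has linearly independent representatives if, for each~$j$, any~$j$ of them span a space of dimension at least~$j$.
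By~\eqref{e-P} this applies to $V_{J_1}(\lambda),\ldots,V_{J_k}(\lambda)$.
\end{proof}

The next result restates Theorem~\ref{T-KV} in this language.

\begin{theo}\label{T-Tr}
A vector dominates the profile of a trellis for~$\cC$ if and only if it dominates $\sigma(\nu)$ for an integral $\nu\in P_1$.
Hence $\Tr(f)=\cK(\{1\})$.
\end{theo}
\begin{proof}
Given a trellis, reduce it, factor it, and keep~$k$ factors whose codewords form a basis of~$\cC$.
Assign the span $[0,m-1]$ to the degenerate factors.
None of this increases the profile, and the numbers~$\nu_J$ of factors with span~$J$ satisfy~\eqref{e-P} for $\lambda=1$.
Conversely, for an integral $\nu\in P_1$, Lemma~\ref{L-Poly}(b) provides a basis of~$\cC$ whose product trellis has profile~$\sigma(\nu)$.
The last statement follows from Lemma~\ref{L-Poly}(a).
\end{proof}

\begin{exa}\label{E-Acc}
Let $\alpha\in\F\setminus\{0,1\}$ and $\cX_i=\cY_i=\F$.
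The \emph{accumulator}~$f_\alpha$ maps~$x$ to the unique solution~$y$ of
\[
   y_0=\alpha y_{m-1}+x_0,\qquad y_i=y_{i-1}+x_i\quad(1\leq i<m).
\]
Let~$g_t$ be the codeword whose output is the unit vector~$e_t$, with span $[t,t+1]$.
Its twisted input is $e_t-e_{t+1}$ for $t<m-1$, and $e_{m-1}-\alpha ze_0$ for $t=m-1$.
Any $m-1$ of these vectors are independent at every twist, and all~$m$ are independent unless $z=\alpha^{-1}$.
If $J=[a,b]$ has fewer than~$m$ nodes, then $y_b=0$ for all words in~$\cC_J$, and so~$\cC_J$ is spanned by the~$g_t$ with $a\leq t<b$, indices taken modulo~$m$.
A span with~$m$ nodes has rank~$m$ at every twist.
Hence~$\alpha^{-1}$ is the only exceptional twist.

The~$g_t$ yield a trellis of profile~$\one$, whose state on edge~$i$ is~$y_{i-1}$.
But no node can begin to compute these states, since each needs the state of its predecessor.
We will see that linear protocols require a total load of $2m-2$, while for most~$\alpha$ in a large field there are protocols with total load close to~$m$.
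\QED
\end{exa}

\section{Modes and Trimming}\label{S-Modes}
In this section we identify the obstruction to computing the states of a trellis.
It is a variant of the unobservable paths of~\cite{GLF}, in which only the inputs are required to vanish.
The definition is modeled on the eigenvector test of linear system theory~\cite{Ha69}.

\begin{defi}\label{D-Mode}
Let $\lambda\in\Fb^*$.
A \emph{$\lambda$-mode} of a trellis~$\cR$ is the state sequence $(s_0,\ldots,s_m)$ of a valid path, with scalars extended to~$\Fb$, such that all inputs are zero and $s_0=\lambda s_m$.
We write $\mu_\lambda(\cR)$ for the dimension of the space of $\lambda$-modes, and put $\mu(\cR)=\max_\lambda\mu_\lambda(\cR)$.
\end{defi}

\begin{lemma}\label{L-ProdModes}
Let~$\cR$ be the product trellis of generators whose codewords are linearly independent.
Then $\mu_\lambda(\cR)$ is the dimension of the left kernel of~$G(\lambda)$.
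\end{lemma}
\begin{proof}
Consider a generator with span $[a,b]$.
A valid path of its elementary trellis with $s_0=\lambda s_m$ uses the spanning branches with a common coefficient~$\gamma$ at the nodes $i\geq a$, and with coefficient~$\lambda\gamma$ at the nodes $i<a$.
Hence the paths of~$\cR$ with $s_0=\lambda s_m$ are given by row vectors~$\gamma$, and have input $\gamma G(\lambda)$.
Thus the left kernel maps onto the $\lambda$-modes.
If~$\gamma$ is in the kernel and all its states vanish, then it is supported on generators whose span is a single node.
These have the same rows in $G(\lambda)$ as in~$G(1)$, so $\gamma=0$.
\end{proof}

\begin{lemma}\label{L-ProtModes}
An error-free linear protocol for~$f$ with loads~$\ell$ yields a trellis~$\cR$ for~$\cC$ with profile~$\ell$ and $\mu(\cR)=0$.
\end{lemma}
\begin{proof}
Let~$\cS_i$ be the product of the alphabets used on edge~$i$.
Let~$\cC_i$ consist of the triples in which the values sent by node~$i$ and its output are those prescribed by its input and the values it receives.
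By induction on the transmissions, the only valid trajectory with input~$x$ is the run of the protocol on~$x$.
So~$\cR$ is a trellis for~$\cC$.
The same induction shows that all values in a $\lambda$-mode vanish: each value sent is linear in earlier received values, and the value received is the value sent, multiplied by~$1$,~$\lambda$, or~$\lambda^{-1}$.
\end{proof}

For the converse, let~$\cR$ be a trellis for~$\cC$ with $\mu_1(\cR)=0$.
Then each input~$x$ lies on exactly one valid trajectory, whose states~$s_i$ are linear functions of~$x$.
Moreover,~$y_i$ is a linear function of $(s_i,x_i,s_{i+1})$.
Indeed, a branch $(0,(0,y_i),0)$ extends by zeros to a valid trajectory with zero input, so that $y_i=0$.
It therefore suffices to make each state known at both ends of its edge.
Put
\[
   \cZ_i=\{(s,s')\mid (s,(0,y),s')\in\cC_i\text{ for some }y\in\cY_i\}.
\]

\begin{lemma}\label{L-Trim}
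Let $\mu_1(\cR)=0$, and suppose that both ends of each edge~$i$ know~$s_i$ modulo a subspace $U_i\subseteq\cS_i$.
Then there are subspaces $W_i\subseteq U_i$ with the following properties.
\\
(a) Each $\cZ_i\cap(W_i\times W_{i+1})$ is the graph of an isomorphism $\varphi_i:W_i\to W_{i+1}$.
\\
(b) Both ends of each edge~$i$ can learn~$s_i$ modulo~$W_i$ by linear transmissions with loads $\dim U_i-\dim W_i$.
\end{lemma}
\begin{proof}
Start with $W_i=U_i$, and write $\cZ_i'=\cZ_i\cap(W_i\times W_{i+1})$.
From~$x_i$ and the two cosets that it knows, node~$i$ can linearly compute $(s_i,s_{i+1})$ modulo~$\cZ_i'$.
Suppose that the projection~$W'$ of~$\cZ_i'$ on~$W_{i+1}$ is a proper subspace.
Then node~$i$ knows~$s_{i+1}$ modulo~$W'$, and can inform its neighbor with $\dim W_{i+1}-\dim W'$ symbols.
We trim~$W_{i+1}$ to~$W'$.
We proceed in the same way if the projection on~$W_i$ is proper, and repeat as long as possible.
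This gives~(b).

At the end all projections are surjective, so $\dim\cZ_i'\geq\max\{\dim W_i,\dim W_{i+1}\}$.
On the other hand, consider the map $\prod_i\cZ_i'\to\prod_iW_i$ that takes the difference of the two states offered on each edge.
Its kernel consists of $1$-modes, so $\sum_i\dim\cZ_i'\leq\sum_i\dim W_i$; this is the count behind the controllability test~\cite[Thm.~3.2]{GLF}.
Hence all these dimensions are equal, which proves~(a).
\end{proof}

Starting from $U_i=\cS_i$, we call $M=\varphi_{m-1}\cdots\varphi_0$ the \emph{monodromy} of~$\cR$.
It is an automorphism of~$W_0$, and each eigenvector with eigenvalue~$\lambda^{-1}$ is the initial state of a $\lambda$-mode.

\begin{theo}\label{T-Exec}
Let~$\cR$ be a trellis for~$\cC$ with profile~$v$ and $\mu_1(\cR)=0$.
Then~$f$ has an error-free linear protocol with loads at most $v+\mu(\cR)\one$.
\end{theo}
\begin{proof}
Apply Lemma~\ref{L-Trim} with $U_i=\cS_i$.
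All eigenspaces of~$M$ over~$\Fb$ have dimension at most $\mu=\mu(\cR)$, so~$M$ has at most~$\mu$ invariant factors.
Hence the dual space of~$W_0$ is generated under~$M$ by~$\mu$ functionals.
They form a linear map $\psi:W_0\to\F^\mu$ whose kernel contains no nonzero $M$-invariant subspace.

Extend~$\psi$ linearly to~$\cS_0$.
Then $\psi(s_0)$ is a sum of linear functions of the individual inputs.
By passing a partial sum once around the ring, starting and ending at node~$0$, both ends of edge~$0$ learn $\psi(s_0)$.
This costs~$\mu$ symbols per edge.

Now replace~$W_0$ by $W_0\cap\ker\psi$ and apply the lemma again.
The new subspaces~$W_i'$ satisfy $\varphi_i(W_i')=W_{i+1}'$.
Thus~$W_0'$ is $M$-invariant, so all~$W_i'$ are zero and all states are known.
The two applications of the lemma together put at most $\dim\cS_i$ symbols on edge~$i$.
\end{proof}

\section{Linear Protocols}\label{S-Lin}
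We can now determine the linear region of an arbitrary map.
For $\nu\in\bigcap_\lambda P_\lambda$, a product trellis with span distribution~$\nu$ may still have modes.
However, they can be moved away from any given twist, and modes at different twists can share the extra pass of Theorem~\ref{T-Exec}.

\begin{theo}\label{T-Lin}
For every linear map~$f$ we have $\Lin(f)=\cK(\Fb^*)$.
\end{theo}
\begin{proof}
Consider an error-free linear protocol for~$f$ with loads~$\ell$.
Take the trellis of Lemma~\ref{L-ProtModes} and reduce it, which creates no modes.
As $\mu_1=0$, its behavior has dimension~$k$.
By Theorem~\ref{T-KV} it is a product of~$k$ elementary trellises, whose codewords form a basis of~$\cC$.
The product of the nondegenerate factors is a subtrellis, so it has no nonzero modes.
By Lemma~\ref{L-ProdModes}, the twisted inputs of these factors are independent at every $\lambda\in\Fb^*$.

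Let~$\nu_J$ count the factors with span~$J$, where degenerate factors are assigned the span $[0,m-1]$.
Then~\eqref{e-P} holds for all~$\lambda$: by independence if $[0,m-1]\notin\cJ$, and trivially otherwise.
Since $\ell\geq\sigma(\nu)$, we obtain $\ell\in\cK(\Fb^*)$.
Passing from~$f$ to~$f^N$ multiplies all ranks by~$N$, and $\cK(\Fb^*)$ is closed.
Hence $\Lin(f)\subseteq\cK(\Fb^*)$.

For the converse it suffices to show that $\sigma(\nu)\in\Lin(f)$ for each rational point~$\nu$ of $\bigcap_\lambda P_\lambda$.
Replacing~$f$ by a suitable~$f^N$, we may assume that~$\nu$ is integral.
Fix $h\geq1$.
We choose successively~$h$ lists of generators over~$\Fb$ with span distribution~$\nu$ and matrices $G_1(z),\ldots,G_h(z)$.
We require that $\det G_j(z)$ vanish neither at~$1$ nor at a nonzero root of an earlier determinant.
The earlier determinants are nonzero polynomials, so this is a condition at finitely many twists.
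By Lemma~\ref{L-Poly}(b) it excludes only finitely many hypersurfaces, and can thus be met over~$\Fb$.

All these lists are defined over one finite extension~$\F'$ of~$\F$, say of degree~$e$.
The direct sum of their product trellises is a trellis over~$\F'$ for the graph of~$f^h$, with profile $h\sigma(\nu)$.
By Lemma~\ref{L-ProdModes} it has $\mu_1=0$, and $\mu\leq k$, because at each twist at most one summand has nonzero modes.
Theorem~\ref{T-Exec} gives an $\F'$-linear protocol with at most $h\sigma(\nu)+k\one$ symbols of~$\F'$ on the edges.
Expanding in a basis of~$\F'$ over~$\F$, we obtain an $\F$-linear protocol for~$f^{eh}$ with loads at most $eh(\sigma(\nu)+\frac kh\one)$.
Now let $h\to\infty$.
\end{proof}

\begin{exa}\label{E-AccLin}
For the accumulator~$f_\alpha$, let $\nu\in P_{1/\alpha}$.
Spans with one node have rank zero, and the spans with fewer than~$m$ nodes together have rank $m-1$.
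So~$\nu$ has mass~$m$, all of it on spans with at least one edge, and at least one unit of it on spans with $m-1$ edges.
Hence
\begin{equation}\label{e-Acc}
   \sum_iv_i\geq2m-2\quad\text{for all }v\in\Lin(f_\alpha).
\end{equation}
Two different accumulators, on the other hand, are cheaper together than apart.
For $f_\alpha\oplus f_\beta$ with $\alpha\neq\beta$, put mass~$2$ on $[t,t+1]$ for each $t<m-1$, and mass~$1$ on each of $[m-1,m]$ and $[0,m-1]$.
By Example~\ref{E-Acc} this vector lies in every~$P_\lambda$.
Its total load is $3m-2$, which is less than $2(2m-2)$.
\QED
\end{exa}

\section{Fragments and a Bound for All Protocols}\label{S-Conv}
A nonlinear protocol cannot be twisted by a scalar, and Theorem~\ref{T-KV} does not apply to it.
Nevertheless, the constraints of the generic twist remain valid.

\begin{theo}\label{T-Conv}
For every linear map~$f$ we have $\All(f)\subseteq\cK(\{z\})$.
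\end{theo}

To prepare for the proof, run a protocol for~$f$ on a uniform input.
Let~$S_t$ be the list of all values transmitted on edge~$t$, and let
\[
   B_t=(S_t,x_t,y_t,S_{t+1})
\]
be the branch at node~$t$.
Here $y=f(x)$ is the correct output, not its estimate.
The whole run $B=(B_0,\ldots,B_{m-1})$ has entropy~$k$.
Let~$\delta$ be an upper bound on $H(y_t\mid S_t,x_t,S_{t+1})$ for all~$t$.
We extend branches, codewords, and weights periodically to $t\in\Z$.

Fix positive weights~$w$ with sum~$L$, and $0<\theta\leq L$.
Define
\[
   j(t)=\max\{j\geq t\mid w_{t+1}+\cdots+w_j\leq L-\theta\},
\]
and call $[t,j(t)]$ the \emph{window} at~$t$.
The function~$j$ is nondecreasing, and satisfies $j(t)<t+m$ and $j(t+m)=j(t)+m$.
By maximality, the interval
\[
   I_t=[j(t)+1-m,\,t]
\]
has length less than~$\theta$.
We call edge~$t+1$ \emph{cut} if $j(t)=t$, that is, if $w_{t+1}>L-\theta$.

\begin{lemma}\label{L-Unroll}
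With this notation,
\[
   \sum_{t=0}^{m-1}H(B_t\mid B_{t+1},\ldots,B_{j(t)})\ \leq\ \rho_z(\cJ_\theta)+\sum_{i\in\Z_m\;{\rm cut}}\ell_i+m\delta.
\]
\end{lemma}
\begin{proof}
Denote the left side by~$E$, and fix $h\geq1$.

\noindent\underline{Step 1: Gluing fragments.}
Put $B_t'=B_t$ for $t\geq hm$.
For $t=hm-1,\ldots,0$ in turn, draw~$B_t'$ with fresh randomness from the conditional distribution of~$B_t$, given that $(B_{t+1},\ldots,B_{j(t)})$ takes the value $(B'_{t+1},\ldots,B'_{j(t)})$.
This is an iterated form of the copy construction of~\cite{ZhYe98}.
Since $j(t)\leq j(t+1)$, downward induction shows that the construction is well defined, and that~$B'$ has the same distribution as~$B$ on every window at $t\geq0$.
By the chain rule,
\begin{equation}\label{e-hE}
   H(B'_0,\ldots,B'_{hm-1}\mid B)=hE.
\end{equation}
Write $x'=(x_0',\ldots,x'_{hm-1})$ for the inputs in these branches.

\noindent\underline{Step 2: Causality.}
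Each~$B_t'$ obeys the rules of node~$t$.
If an edge is not cut, then its two ends lie in a common window, so they record the same transmissions on it.
Suppose that we are given~$B$ and~$x'$, the values received over edge~$0$ according to~$B_0'$, and, for each cut edge among $1,\ldots,hm$, the values that each of its two ends records as received over it.
Then all transmissions recorded in $B_0',\ldots,B'_{hm-1}$ are determined, by induction on their order in the protocol.
The two ends of edge~$i$ together receive at most~$\ell_i$ symbols over it.
Once the inputs and transmissions are known, each output has entropy at most~$\delta$.
Hence~\eqref{e-hE} gives
\begin{equation}\label{e-Causal}
   hE\leq H(x'\mid B)+\ell_0+h\sum_{i\in\Z_m\;{\rm cut}}\ell_i+hm\delta.
\end{equation}

\noindent\underline{Step 3: The inputs.}
Call a symbol sequence $(a_t)_{t\geq0}$ \emph{locally valid} if it agrees with some codeword on each window at $t\geq0$.
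Such sequences form a vector space.
It contains the sequence $a_t=(x_t'-x_t,\,y_t'-y_t)$, which vanishes for $t\geq hm$.

Suppose that a locally valid sequence vanishes beyond position~$t$, and let~$c$ be a codeword that agrees with it on $[t,j(t)]$.
Then~$c$ vanishes on $[t+1,j(t)]$, so it is supported on~$I_t$ modulo~$m$.
Let~$\tilde c$ equal~$c$ on~$I_t$ and zero elsewhere on~$\Z$.
We claim that~$\tilde c$ is locally valid.
It vanishes on the windows at $t'>t$.
It also vanishes on the windows at $t'\leq t-m$, since for these $j(t')\leq j(t)-m$.
All other windows lie in $[t-m+1,j(t)]$, where $\tilde c=c$.
This proves the claim.
Subtracting~$\tilde c$ thus leaves a locally valid sequence that vanishes beyond $t-1$.

It follows that $(a_t)$ is the restriction to $t\geq0$ of a sum of such words~$\tilde c$, supported on $I_0,\ldots,I_{hm-1}$.
Represent a finitely supported input sequence $(u_t)_{t\in\Z}$ by $\sum_iz^i(u_{im},\ldots,u_{im+m-1})$.
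Then the input of each~$\tilde c$ is a power of~$z$ times the twisted input of a generator with span in~$\cJ_\theta$.
The input of the sum therefore lies in $V=\sum_{J\in\cJ_\theta}V_J(z)$, and it involves only the powers $z^{-1},\ldots,z^{h-1}$.
The space~$V$ projects injectively on some set of $\rho_z(\cJ_\theta)$ coordinates, so it contains at most $q^{(h+1)\rho_z(\cJ_\theta)}$ such vectors.
Hence $H(x'\mid B)\leq(h+1)\rho_z(\cJ_\theta)$.
Insert this in~\eqref{e-Causal}, divide by~$h$, and let $h\to\infty$.
\end{proof}

\noindent{\sc Proof of Theorem~\ref{T-Conv}:}
We integrate Lemma~\ref{L-Unroll} over $0<\theta\leq L$.
For $t\leq j<t+m$, the set of~$\theta$ with $j(t)=j$ has measure~$w_{j+1}$.
By periodicity and the chain rule, the left side integrates to
\[
   \sum_{j=0}^{m-1}w_{j+1}\sum_{t=j-m+1}^{j}H(B_t\mid B_{t+1},\ldots,B_j)=L\,H(B)=Lk.
\]
Edge~$i$ is cut for a set of~$\theta$ of measure~$w_i$.
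Therefore
\[
   w\cdot\ell\ \geq\ \int_0^L\big(k-\rho_z(\cJ_\theta)\big)\,d\theta-Lm\delta .
\]
Apply this to a protocol for~$f^N$ with error at most~$\eps$ and $N\geq1/\eps$.
The integral is multiplied by~$N$, and by Fano's inequality we may take $\delta=1+\eps Nl\leq\eps N(l+1)$.
Letting $\eps\to0$ and using Lemma~\ref{L-Poly}(a), we obtain $w\cdot v\geq\min_{\nu\in P_z}w\cdot\sigma(\nu)$ for all $v\in\All(f)$.
By continuity this holds for all $w\geq0$, and these inequalities define $\cK(\{z\})$.
\QED

We call~$f$ \emph{separated} if there is a circular interval of nodes such that $\cX_i=0$ outside it and $\cY_i=0$ inside it.
This is the case for the encoder of any code in standard systematic form.

\begin{theo}\label{T-Sys}
If~$f$ has no exceptional twist, then
\[
   \All(f)=\Lin(f)=\Tr(f).
\]
This holds in particular for every separated map, and for every direct sum of separated maps, whose intervals may differ.
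\end{theo}
\begin{proof}
Without exceptional twists, all the polytopes~$P_\lambda$ coincide.
Since $\Lin(f)\subseteq\All(f)$, the first statement follows from Theorems~\ref{T-Tr}, \ref{T-Lin}, and~\ref{T-Conv}.

Ranks are additive and independent of the origin.
It thus remains to treat one separated map, with inputs on the nodes $0,\ldots,d$.
Let $J=[a,b]$.
If $b<m$, then $x^J(\lambda)=x$ for all $(x,y)\in\cC_J$.
If $a>d$, then $x^J(\lambda)=\lambda x$.
In the remaining case~$J$ contains all nodes with outputs, so every input supported on~$J$ occurs in~$\cC_J$.
In each case $V_J(\lambda)$ is spanned by~$V_J(1)$, and hence $\rho_\lambda=\rho_1$ for all twists.
\end{proof}

\begin{rem}\label{R-RS}
The use of causality in Step~2 cannot be avoided.
There are tripartite graphs on $q^{N/2+o(N)}$ vertices that are edge-disjoint unions of~$q^N$ triangles and contain no further triangle; see~\cite{RuSz78} and~\cite[Lemma~3.3]{AES17}.
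Label the edges of each triangle with its own element of~$\F^N$.
The result is a nonlinear tail-biting trellis for~$N$ copies of the repetition code of length three, with normalized profile tending to at most $(\frac12,\frac12,\frac12)$.
By Theorem~\ref{T-Sys}, encoding this code requires a total load of at least~$2$.
\end{rem}

\section{Nonlinear Protocols over Large Fields}\label{S-Large}
By~\eqref{e-Acc}, a single exceptional twist can be costly for linear protocols.
We now show that over a large field only a small set of twists can be costly for general protocols.

\begin{theo}\label{T-Large}
Fix~$m$, the dimensions of all~$\cX_i$ and~$\cY_i$, and $0<\eps<1$.
For every sufficiently large~$q$ there is a set $\cE\subset\Fb^*$, with $1\in\cE$ and $|\cE|\leq\eps q$, that has the following properties.
\\
(a) Suppose that~$f$ has no exceptional twist in~$\cE$.
Then for every trellis for~$\cC$, with profile~$v$, there is an error-free protocol for a single instance of~$f$ with loads at most $v+\eps\one$.
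Moreover,
\[
   \Tr(f)+\eps\one\ \subseteq\ \All(f)\ \subseteq\ \Tr(f).
\]
(b) The hypothesis of~(a) holds for all but a fraction~$\eps$ of the linear maps with the given dimensions.
\end{theo}

The idea is to expand vectors in powers of the monodromy, with digits from a set that is almost closed under addition.
Related number systems are used in modular arithmetic~\cite{BIP04}.

\begin{lemma}\label{L-Digits}
Fix~$m$,~$k$, an integer $r\geq2$, and $0<\eta<1$.
For all large~$q$ there is a set $\cE\subset\Fb^*$, containing~$1$, closed under inversion, and of size at most $r\eta q$, such that the following holds.
Let~$M$ be an automorphism of $W=\F^d$, $d\leq k$, with no eigenvalue in~$\cE$, and let each node~$i$ hold a vector $b_i\in W$.
Then there is an error-free protocol in which node~$i$ learns the component~$u_i$ of the solution of
\begin{equation}\label{e-Loop}
   u_{i+1}=u_i+b_i\quad(0\leq i<m-1),\qquad u_0=M(u_{m-1}+b_{m-1}).
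\end{equation}
Its loads are at most $d+d/r+o(1)$ as $q\to\infty$, uniformly in~$M$.
\end{lemma}
\begin{proof}
\underline{Step 1: Digits.}
Let~$p$ be the characteristic and $K=\frac12(\eta q)^{1/r}$.
Choose~$a$ with $p^a\leq K<p^{a+1}$.
In coordinates over~$\F_p$, put
\[
   D_0=\F_p^{\,a}\times\{0,1,\ldots,\lfloor K/p^a\rfloor-1\}\times\{0\}\times\cdots\times\{0\}\subseteq\F.
\]
Then $K/2\leq|D_0|\leq K$ and $|D_0-D_0|\leq2K$, and the $h$-fold sumset of~$D_0$ has at most~$hK$ elements.
Let~$\Pi$ be the set of polynomials of degree less than~$r$ with coefficients in $D_0-D_0$, so that $|\Pi|\leq\eta q$.
Let~$\cE$ be the set of nonzero roots of the nonzero members of~$\Pi$.
Then $|\cE|\leq r\eta q$, and reversing polynomials shows that~$\cE$ is closed under inversion.
For large~$q$ there is a nonzero $c\in D_0$, and $cz-c\in\Pi$ shows that $1\in\cE$.
In particular $I-M$ is invertible, so~\eqref{e-Loop} has a unique solution.

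\noindent\underline{Step 2: Expansions.}
For each nonzero $\pi\in\Pi$ the matrix $\pi(M)$ is invertible.
Hence, for a nonzero tuple $(\pi_1,\ldots,\pi_d)\in\Pi^d$, independent uniform vectors $\beta_1,\ldots,\beta_d\in W$ satisfy $\sum_j\pi_j(M)\beta_j=0$ with probability~$q^{-d}$.
As $|\Pi|<q$, we can fix vectors~$\beta_j$ that satisfy none of these equations.
Put
\[
   D=D_0\beta_1+\cdots+D_0\beta_d,\qquad \Sigma=D+MD+\cdots+M^{r-1}D.
\]
Then $|\Sigma|=|D_0|^{rd}\geq(4^{-r}\eta)^d|W|$.
Since this density is bounded below, $O(\log q)$ random translates of~$\Sigma$ cover~$W$ with positive probability.
Fix such a cover.
Node~$i$ writes
\[
   b_i=\gamma_i+\sum_{j=0}^{r-1}M^jb_{ij},\qquad b_{ij}\in D,
\]
where~$\gamma_i$ is one of the translation vectors.
All~$\gamma_i$ are sent to all nodes, with load $O(\log\log q)$ bits, that is, $o(1)$ symbols.
Every node can then solve~\eqref{e-Loop} for the data~$(\gamma_i)$.
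By linearity we may thus assume that all~$\gamma_i$ are zero.

\noindent\underline{Step 3: A running sum.}
A sum, initially zero, travels around the ring from node~$0$ in laps $j=0,\ldots,r$.
In lap $j<r$, node~$i$ records the value~$\tau_{ij}$ that reaches it, and adds~$b_{ij}$.
In the last lap every node records the total~$\tau$.
We claim that
\[
   u_i=\sum_{j=0}^{r-1}M^j\tau_{ij}+M^r(I-M)^{-1}\tau .
\]
The first equations in~\eqref{e-Loop} hold because $\tau_{i+1,j}=\tau_{ij}+b_{ij}$.
For the last one, note that $\tau_{m-1,j}+b_{m-1,j}=\tau_{0,j+1}$, where $\tau_{0,r}=\tau$, and that $\tau_{0,0}=0$.
Therefore
\[
   M(u_{m-1}+b_{m-1})=\sum_{j=1}^{r-1}M^j\tau_{0j}+M^r\tau+M^{r+1}(I-M)^{-1}\tau=u_0 .
\]
The running sum always lies in the $mr$-fold sumset of~$D$, which has at most $(mrK)^d\leq(mr)^dq^{d/r}$ elements.
It crosses each edge at most $r+1$ times, and the bound on the loads follows.
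\end{proof}

\noindent{\sc Proof of Theorem~\ref{T-Large}:}
Choose $r>2k/\eps$, and then~$\eta$ so small that $r\eta k\binom{k+l}{k}\leq\eps/2$.
Let~$\cE$ be as in Lemma~\ref{L-Digits}.
Part~(b) is a counting argument, which is given in Appendix~\ref{S-App}.

Under the hypothesis of~(a) we have $P_\lambda=P_z=P_1$ for all $\lambda\in\cE$.
Theorems~\ref{T-Tr} and~\ref{T-Conv} thus give $\All(f)\subseteq\Tr(f)$.

Now let~$v$ be the profile of a trellis for~$\cC$, and choose an integral $\nu\in P_1$ with $\sigma(\nu)\leq v$.
Pick generators with span distribution~$\nu$ uniformly at random.
A nonzero polynomial of degree~$k$ over~$\Fb$ vanishes on at most a fraction $k/q$ of the points with coordinates in~$\F$; see~\cite{Sch80}.
Since $k|\cE|<q$, Lemma~\ref{L-Poly}(b) shows that some choice has $\det G(\lambda)\neq0$ for all $\lambda\in\cE$.
Its product trellis is a trellis for~$\cC$, and by Lemma~\ref{L-ProdModes} it has no nonzero $\lambda$-modes with $\lambda\in\cE$.

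Apply Lemma~\ref{L-Trim} to this trellis, with $U_i=\cS_i$.
The loads are $\sigma(\nu)-d\one$, where $d=\dim W_0\leq k$, and the monodromy has no eigenvalue in~$\cE$.
Fix projections of the~$\cS_i$ onto the~$W_i$, and let~$u_i$ be the image of~$s_i$.
Node~$i$ knows $(s_i,s_{i+1})$ modulo the graph of~$\varphi_i$, and hence it knows $u_{i+1}-\varphi_iu_i$.
If we identify the spaces~$W_i$ by means of $\varphi_0,\ldots,\varphi_{m-2}$, these equations take the form~\eqref{e-Loop}.
By Lemma~\ref{L-Digits}, each node~$i$ learns~$u_i$ with additional loads of at most $d+\eps$.
It then knows $u_{i+1}$, $s_i$, $s_{i+1}$, and~$y_i$.
The total loads are at most $v+\eps\one$, and time sharing gives $\Tr(f)+\eps\one\subseteq\All(f)$.
\QED

\section{Comparison of Linear and Nonlinear Protocols}\label{S-Comp}
For every linear map~$f$ we have obtained the inclusions
\[
   \cK(\Fb^*)=\Lin(f)\subseteq\All(f)\subseteq\cK(\{z\}),\qquad
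   \Lin(f)\subseteq\Tr(f)=\cK(\{1\})\subseteq\cK(\{z\}).
\]
Our last result determines how far apart $\Lin(f)$ and $\All(f)$ can be.

\begin{theo}\label{T-Two}
If $v\in\All(f)$, then $2v\in\Lin(f)$.
For every $\kappa<2$ there are a ring, a map~$f$ over a prime field, and a vector $v\in\All(f)$ such that $\kappa v\notin\Lin(f)$.
\end{theo}
\begin{proof}
Let $v\in\All(f)$, and number the nodes so that~$v_0$ is its least entry.
For $0<i<m$, let~$r_i^+$ be the rank of the block of~$f$ that maps the inputs on $[0,i)$ to the outputs on $[i,m)$.
Let~$r_i^-$ be the rank of the block in the opposite direction.
In a protocol for~$f^N$, the estimates on $[i,m)$ are determined by the inputs on $[i,m)$ and the transmissions entering this arc.
Given these inputs, the correct outputs on $[i,m)$ have entropy~$Nr_i^+$.
The same applies to the complementary arc, so Fano's inequality gives the cut-set bound $r_i^++r_i^-\leq v_0+v_i\leq2v_i$.

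On the other hand, there is a linear protocol that avoids edge~$0$ and has load $r_i^++r_i^-$ on edge~$i$.
In a forward sweep, edge~$i$ carries the contribution of the inputs on $[0,i)$ to the outputs on $[i,m)$, which lies in a fixed space of dimension~$r_i^+$.
A backward sweep does the same in the other direction.
Hence $2v\in\Lin(f)$.

For the second statement, choose~$m$ and $\eps<\frac12$ with $\kappa m(1+\eps)<2m-2$.
Let~$q$ be a large prime and~$\cE$ as in Theorem~\ref{T-Large}, and pick $\alpha\in\F^*$ with $\alpha^{-1}\notin\cE$.
By Example~\ref{E-Acc} and Theorem~\ref{T-Large}(a), the vector $v=(1+\eps)\one$ lies in $\All(f_\alpha)$.
By~\eqref{e-Acc}, $\kappa v\notin\Lin(f_\alpha)$.
\end{proof}

\section{Conclusion}
We have related the state complexity of tail-biting trellises to the communication needed to compute a linear map on a ring.
Trellises are described by the trivial twist, linear protocols are described by all twists together, and arbitrary protocols are bounded by the generic twist.
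The trellis profiles give the optimal loads exactly for maps without exceptional twists, including all separated encoders.
They do so asymptotically for almost all maps of fixed dimensions over large fields.

The region $\All(f)$ remains undetermined for general maps with exceptional twists over a fixed field.
We do not know it even for the accumulator with $\alpha=-1$ over~$\F_3$, whose least total load our results place between~$m$ and $2m-2$.
Nor do we know whether $\All(f)\subseteq\Tr(f)$ holds for every~$f$.
By Theorem~\ref{T-Conv}, it can fail only if the trivial twist is exceptional.

\appendix
\section{Proof of Theorem~\ref{T-Large}(b)}\label{S-App}
Let $n=k+l$.
Choose bases of all input and output spaces, and number the scalar coordinates $0,\ldots,n-1$, node by node.
For $a\in\Z_n$ let $\Omega_a=\{a,a+1,\ldots,a+l\}\subseteq\Z_n$.

Suppose that~$\cC$ is MDS, that is, any~$k$ coordinates form an information set.
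Then, up to a scalar, there is a unique nonzero codeword~$g_a$ supported on~$\Omega_a$, and it is nonzero throughout~$\Omega_a$.
Let $\xi_a(z)$ be its input part, with the coordinates of index less than~$a$ multiplied by~$z$.
The nodes of a span~$J$ carry a run of~$n_J$ consecutive coordinates, and $\dim\cC_J=\max\{0,n_J-l\}$.
The words~$g_a$ belonging to the subruns of $l+1$ coordinates start at distinct positions of this run, so they form a basis of~$\cC_J$.
Their twisted inputs with respect to~$J$ are $\xi_a(z)$ or $z\xi_a(z)$.
Thus $\rho_\lambda(\cJ)$ is the rank of a subfamily of $(\xi_a(\lambda))_{a\in\Z_n}$, whose index set does not depend on~$\lambda$.
Consequently,~$\lambda$ is not exceptional if any~$k$ of the vectors $\xi_a(\lambda)$ are independent.

Fix a $k$-subset $A\subseteq\Z_n$.
Consider the $q^{k(l+1)}$ matrices with rows indexed by~$A$ in which row~$a$ is supported on~$\Omega_a$.
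For $1\leq j\leq k$, the sets~$\Omega_a$ with~$j$ distinct indices cover at least $l+j$ coordinates, since adding $\{0,1\}$ enlarges every nonempty proper subset of~$\Z_n$.
They therefore meet any set of~$k$ coordinates in at least~$j$ elements.
By Hall's theorem, every maximal minor is a nonzero polynomial of degree~$k$ in the free entries.
For $\lambda\in\cE$, so is the determinant of the twisted input parts, because it arises from one of these minors by rescaling variables.

By~\cite{Sch80}, all these polynomials are nonzero on all but a fraction
\[
   \zeta=\frac kq\left(\binom nk+|\cE|\right)
\]
of the matrices.
Each such matrix generates an MDS code, which is the graph of a map~$f$, and the vectors $\xi_a(\lambda)$, $a\in A$, of this code are independent for all $\lambda\in\cE$.
Each map arises from at most~$q^k$ matrices, since the rows are determined up to scalars.
Hence at least $(1-\zeta)q^{kl}$ of the~$q^{kl}$ maps have this property for the given set~$A$.

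Taking the union over all~$A$, we find that the fraction of maps with an exceptional twist in~$\cE$ is at most
\[
   \binom nk\zeta\ \leq\ \frac kq\binom nk^2+r\eta k\binom nk .
\]
By the choice of~$\eta$, this is at most~$\eps$ for large~$q$.
\QED

\end{document}
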